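# A Noisy Carathéodory Theorem for Efficient Shrinking of Stochastic Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Game-based algorithms for constrained learning return a mixture of many models. Cotter, Jiang and Sridharan showed that, with $m$ constraints, this mixture can be shrunk to $m+1$ models. Their training phase needs only one example per iteration, but their shrinking phase needs the constraint values of every iterate. We ask how much data one must look at in order to shrink.

Counting one evaluation for running one model on one random example, we prove that $\tilde O(1/\epsilon^2)$ evaluations suffice to reduce any mixture to $m+1$ models, while worsening neither the objective nor any constraint by more than $\epsilon$. Up to logarithms, this is the cost of checking a *single* model. The bound is independent of the number of iterates, is polylogarithmic in $m$, and needs no convexity or conditioning assumption. Existing techniques give $\tilde O(m/\epsilon^2)$. We also prove a lower bound that matches up to logarithms. The main device is to estimate the real constraint values by *complex* numbers, chosen so that solving equations in the estimates creates essentially no bias.

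## 1 Introduction

We are interested in constrained problems

$$\min_{\theta\in\Theta} g_0(\theta)\quad\text{s.t.}\quad g_i(\theta)\le 0\ \text{ for all } i\in[m],$$

in which each $g_i$ is an average over data, such as a loss or the rate of positive predictions on a protected group.

Cotter, Jiang and Sridharan (2019), henceforth CJS, solve such problems in two phases. The first plays a Lagrangian or proxy-Lagrangian game for $T$ rounds. It produces models $\theta^{(1)},\dots,\theta^{(T)}$ and a distribution $p\in\Delta^T$ whose values

$$g_i(p):=\sum_{t=1}^T p_t\,g_i(\theta^{(t)})$$

are nearly optimal and nearly feasible. The second phase, *shrinking*, computes every $g_i(\theta^{(t)})$ and takes a vertex of a linear program (their Lemma 3). The result is no worse than $p$ and uses at most $m+1$ models.

The two phases have very different costs. Because data-dependent constraints are expensive to check, the stochastic algorithms of CJS only ever sample them. In the convex setting, about $1/\epsilon^2$ examples give accuracy $\epsilon$. Filling in the linear program to the same accuracy takes about $1/\epsilon^2$ examples *for each iterate*, or $1/\epsilon^4$ evaluations in all. Must it cost more to shrink a stochastic classifier than to train it?

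### 1.1 Dealing with Noisy Evaluations

We give the second phase the same access to data that the multiplier player has in the first.

**Definition 1.** An *evaluation* of $\theta$ returns a fresh draw from a distribution on $[-1,1]^{m+1}$ that depends only on $\theta$ and has mean $(g_0(\theta),\dots,g_m(\theta))$. Its coordinates may be arbitrarily dependent. A distribution $w\in\Delta^T$ is an *$\epsilon$-shrinking of $p$ of size $k$* if it has at most $k$ nonzero entries and $g_i(w)\le g_i(p)+\epsilon$ for $i=0,\dots,m$.

Reaching size $m+1$ with $\tilde O(1/\epsilon^2)$ evaluations presents three difficulties:

1. A typical surviving model will be known only to accuracy about $\epsilon\sqrt m$.
2. The weights must be fitted to these estimates, with as many equations as unknowns, so the errors need not average out.
3. All constraints are computed from the same example, so their errors are correlated in an unknown way.

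### 1.2 Introducing Complex Estimates

Weights fitted to a noisy matrix depend on its noise. Their true residual therefore contains products of a model's noise with itself. These products can have nonzero means, which can accumulate over the models.

Let $\bar y_1,\bar y_2$ be independent sample means of equal size for one model, and consider

$$\hat a=\tfrac{1+\mathrm i}{2}\,\bar y_1+\tfrac{1-\mathrm i}{2}\,\bar y_2 .$$

The coefficients sum to one and their squares sum to zero. Hence $\hat a$ is unbiased, *and so is every quadratic polynomial in it*, whatever the noise covariance. With more batches the same holds to any prescribed degree. We do our linear algebra on such estimates, and take a real part at the end.

### 1.3 Contributions

Our main result (Theorem 1) is an algorithm that finds an $\epsilon$-shrinking of size $m+1$, with probability $1-\delta$, from

$$\epsilon^{-2}\,\mathrm{polylog}\big(m/(\epsilon\delta)\big)$$

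evaluations. It preserves the constraint values in both directions. Taking $g_0=0$, it is therefore Carathéodory's theorem in $\mathbb R^m$, with the exact Carathéodory number, for points that are seen only through noise.

Our second result (Theorem 2) shows that any algorithm returning $k$ models after $n$ evaluations must have $n+k=\Omega(\log(m+1)/\epsilon^2)$. Simply sampling from $p$ gives size $O(\log(m+1)/\epsilon^2)$ for free. Thus, up to logarithms, beating this free size by a large constant factor costs as much as going all the way to $m+1$.

## 2 Related Work

Shrinking was introduced by CJS and studied empirically by Cotter et al. (2019). We know of no earlier study of its evaluation cost.

The closest algorithms are the fast Carathéodory, or *recombination*, methods of Litterer and Lyons (2012) and Maalouf et al. (2019). They split the points into $O(m)$ groups, apply Carathéodory's theorem to the group means, discard a constant fraction of the groups, and repeat. They assume exact data, but one can estimate each group mean by sampling, for a total of $\tilde O(m/\epsilon^2)$ evaluations. This is the best bound we can extract from the literature. Theorem 1 removes its factor of $m$, which can be as large as $1/\epsilon^2$ before shrinking becomes free.

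Several of our tools are borrowed. Rounding by projecting a Gaussian vector is due to Rothvoss (2017), and we count active constraints with the degrees-of-freedom identity used by Meyer and Woodroofe (2000). Cancelling Gaussian noise with imaginary noise goes back to Stefanski (1989); we use a distribution-free version, based on the classical power sums of the truncated exponential. Other higher-order debiasing methods appear in Koltchinskii (2022) and Chang and Kuchibhotla (2026). Re-estimating leverage scores along a sequence of decreasing ridge penalties is a technique from spectral sparsification (e.g. Kapralov et al., 2014).

### 2.1 Alternative Approaches

Approximate Carathéodory theorems (Maurey, see Pisier, 1981; Mirrokni et al., 2017) give mixtures whose size grows like $1/\epsilon^2$. They do not reach $m+1$ at high accuracy.

One could instead treat the iterates as bandit arms and search for the *best* feasible mixture, as Tang et al. (2024) do. Even without constraints, this includes approximate best-arm identification, which needs $\Omega(T/\epsilon^2)$ evaluations (Mannor and Tsitsiklis, 2004). The guarantees of CJS only require a mixture that is no worse than $p$, and Definition 1 asks for exactly that.

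## 3 Starting Point: Soft Kernels

Let $m\ge1$ and $\epsilon,\delta\in(0,\frac12)$, and fix

$$\ell=\Big\lceil C_0\ln\frac{m}{\epsilon\delta}\Big\rceil,\quad \epsilon_0=\frac{\epsilon}{10\ell^2},\quad N=\Big\lceil\frac{256\,\ell}{\epsilon_0^2}\Big\rceil,\quad D=\ell^2,\quad K=C_1D^4,\quad d=m+1 .$$

Here $C_0,C_1$ are sufficiently large absolute constants. In particular, $d,D,N\le e^{\ell/100}$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $B_j$ for column $j$ of a matrix $B$.

Suppose the current mixture has positive weights $w_1,\dots,w_k$, with $k>d$. We set the objective aside until Section 5. Given an evaluation of model $j$, let $y\in[-1,1]^d$ be the same vector with its objective coordinate replaced by $1$. Define

$$a_j=\mathbb E\,y,\qquad \Omega_j=\mathbb E\,yy^\top,\qquad A=[a_1\cdots a_k],\qquad B=A\operatorname{diag}(\sqrt w).$$

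A step $w\mapsto w+x$ with $Ax\approx0$ nearly preserves the total mass and the constraints. We do not need the exact kernel of $A$ to find one.

**Definition 2.** A real symmetric matrix $0\preceq Q\preceq I_k$ is a *soft kernel* if

$$\operatorname{tr}Q\ge k-d\qquad\text{and}\qquad (BQB^\top)_{ii}\le \frac{8\operatorname{tr}Q}{N}\quad\text{for all }i\in[d].$$

> **Algorithm 1.** Round$(w,Q)$
>
> 1. Repeat steps 2 and 3 independently $\ell$ times.
> 2. Draw $z\sim\mathcal N(0,I_k)$. Let $v$ be the Euclidean projection of $4z/\sqrt{\operatorname{tr}Q}$ onto $\{v:|(Q^{1/2}v)_j|\le\sqrt{w_j}\text{ for all }j\}$.
> 3. Set $x_j=\sqrt{w_j}\,(Q^{1/2}v)_j$, and record both $x$ and $-x$.
> 4. Return a recorded vector with the most coordinates satisfying $x_j=-w_j$.

**Lemma 1.** *Let $Q$ be a soft kernel. The output of Algorithm 1 has $|x_j|\le w_j$ for all $j$. With probability at least $1-e^{-\ell/2}$, it also has $\|Ax\|_\infty\le\epsilon_0$, and $x_j=-w_j$ for at least $(k-d)/4$ indices.*

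*Proof.* In Appendix A.

For large $k$, soft kernels are easy to find. Estimate $a_j$ from $\lceil Nw_j\rceil$ evaluations, obtaining $\hat B=B+E$ with errors of size $\tilde O(N^{-1/2})$. The projector $Q$ onto $\ker\hat B$ has $BQ=-EQ$, so $(BQB^\top)_{ii}=\tilde O(k/N)$. When $k\ge2d$, this meets Definition 2 up to logarithms. When $k=d+1$, it can miss by a factor of $k$. The difficulty therefore lies in going from $2(m+1)$ models to $m+1$.

## 4 Finding a Soft Kernel

Define $\omega_1,\dots,\omega_D\in\mathbb C$ by factoring the truncated exponential:

$$\prod_{b=1}^D(1+\omega_bt)=\sum_{r=0}^D\frac{t^r}{r!}.$$

**Lemma 2.** *We have $\sum_b\omega_b=1$ and $|\omega_b|\le1$. If $\xi_1,\dots,\xi_D$ are i.i.d., bounded, mean-zero vectors in $\mathbb R^d$, then $\mathbb E f(\sum_b\omega_b\xi_b)=0$ for every homogeneous polynomial $f$ on $\mathbb C^d$ of degree between $1$ and $D$.*

*Proof.* In Appendix B.1.

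Given batch sizes $n_1,\dots,n_k$, take $D$ fresh batches of $n_j$ evaluations of model $j$, with means $\bar y_{j1},\dots,\bar y_{jD}$. The *complex estimate* $\hat B=B+E$ has columns

$$\hat B_j=\sqrt{w_j}\sum_{b=1}^D\omega_b\,\bar y_{jb}.$$

Since $B$ may be arbitrarily ill-conditioned, we regularize with $S=\rho S_0$. Here $\rho>0$, and $S_0$ is a real symmetric matrix satisfying

$$S_0\succeq I,\qquad (S_0)_{ii}\le2,\qquad \bar\Omega:=\sum_jw_j\Omega_j\preceq2S_0. \tag{1}$$

The true and estimated ridge quantities are

$$M=(BB^\top+S)^{-1},\quad P=I-B^\top MB,\qquad \hat M=(\hat B\hat B^*+S)^{-1},\quad \hat P=I-\hat B^*\hat M\hat B .$$

The batch size that model $j$ needs is governed by its *demand*

$$\nu_j(\rho)=\frac{P_{jj}}{\rho}+w_j\operatorname{tr}(\Omega_jM)+c_j,\qquad c_j:=Nw_j+\frac Nk .$$

The first term is large if the approximate kernel of $B$ relies on model $j$. The second is large if that model's evaluations point in directions that $B$ can barely correct.

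**Lemma 3.** *Suppose that (1) holds, $d<k\le N$, $\rho\ge dk/N^2$, and $n_j\ge K\nu_j(\rho)$ for all $j$. With probability at least $1-e^{-\ell}$, for all $i\in[d]$ and $j\in[k]$:*

$$\text{(a) } (B\hat PB^\top)_{ii}\le4\rho,\qquad \text{(b) } \hat P_{jj}\ge\tfrac12P_{jj},\qquad \text{(c) } \operatorname{tr}(\Omega_j\hat M)\ge\tfrac12\operatorname{tr}(\Omega_jM).$$

*Proof.* In Appendix B.2.

Part (a) says that the estimated kernel works for the *true* matrix. Parts (b) and (c) say that the unknown demands can be bounded from the data. We can therefore start at a large $\rho$, where the demands are trivially small, and halve $\rho$ repeatedly. The total estimated demand can only become large if $\operatorname{tr}\hat P$ is large, and in that case (a) already supplies a soft kernel.

> **Algorithm 2.** SoftKernel$(w)$
>
> 1. Evaluate $16d\ell$ models drawn independently from $w$. Let $S_0$ be $I$ plus the average of $yy^\top$.
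> 2. Initialize $\rho=k/N$ and $n_j=\lceil2Kc_j\rceil$.
> 3. Form a fresh complex estimate $\hat B$, and compute $\hat M$ and $\hat P$.
> 4. If $\operatorname{tr}\hat P\ge\rho N/2$, return the entrywise real part $Q=\operatorname{Re}\hat P$.
> 5. For each $j$, let $\hat\tau_j$ be the average of $w_j\,y^\top\hat My$ over $\lceil Kc_j\rceil$ fresh evaluations of model $j$.
> 6. Set $n_j=\lceil10K(\hat P_{jj}/\rho+\hat\tau_j+c_j)\rceil$. Then halve $\rho$ and go to step 3.

**Lemma 4.** *Suppose that $k\le N$ and $(k-d)N\ge dk$. With probability at least $1-e^{-\ell/2}$, Algorithm 2 returns a soft kernel after $O(\ell DKN)$ evaluations.*

*Proof.* In Appendix B.3.

## 5 Overall Procedure

Two issues remain. First, preserving the objective exactly would cost one more model. Instead, we allow each step a small increase $\eta$. If the step that removes models would exceed this allowance, we take the *opposite* step, and the gain more than doubles the allowance.

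Second, Lemma 4 does not apply when $(k-d)N<dk$. In that case the surplus models are so few and so light that they can be merged without looking at the data.

> **Algorithm 3.** Shrink$(p)$. Throughout, $k$ is the current support size of $w$.
>
> 1. Let $w$ be the empirical distribution of $k_0=\lceil8\ell/\epsilon^2\rceil$ draws from $p$. Set $\eta=\epsilon_0$.
> 2. While $(k-d)N\ge dk$:
>    - Let $x=\text{Round}(w,\text{SoftKernel}(w))$.
>    - Draw $N$ models $j\sim w$ and evaluate each. Let $u$ be the average of $x_j/w_j$ times the objective coordinate.
>    - If $u\le\eta$, set $w\leftarrow w+x$ and $\eta\leftarrow\epsilon_0$ (a *forward* step).
>    - Otherwise, set $w\leftarrow w-x$ and $\eta\leftarrow\eta+u$ (a *backward* step).
>    - Rescale $w$ to sum to one.
> 3. If $k>d$, pair up the $2(k-d)$ lightest models. Independently for each pair, give its total weight to one member, chosen with probability proportional to its weight.
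> 4. Return $w$.

**Theorem 1.** *For any models and any $p\in\Delta^T$, with probability at least $1-\delta$, Algorithm 3 makes $O(\ell^{18}/\epsilon^2)$ evaluations and returns a distribution $w$ on at most $m+1$ models such that*

$$g_0(w)\le g_0(p)+\epsilon\qquad\text{and}\qquad |g_i(w)-g_i(p)|\le\epsilon\quad\text{for all }i\in[m].$$

*Proof.* In Appendix C.1.

Aborting when this budget is exceeded makes the evaluation bound deterministic.

**Theorem 2.** *Let $m\ge1$, $\epsilon\le\frac1{10}$ and $T\ge2\ln(100(m+1))/\epsilon^2$. Suppose that an algorithm makes at most $n$ evaluations and, on every instance, returns an $\epsilon$-shrinking of size $k$ of the uniform distribution with probability at least $\frac34$. Then*

$$n+k\ge\frac{\ln(m+1)}{100\,\epsilon^2}.$$

*Proof.* In Appendix C.2.

Consequently, the cost of shrinking is $\tilde\Theta(1/\epsilon^2)$ for every target size between $m+1$ and $\ln(m+1)/(200\epsilon^2)$.

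**Constrained Training:** Run the stochastic Lagrangian or proxy-Lagrangian algorithm of CJS for $T$ iterations, and apply Algorithm 3 to its output with $\epsilon=T^{-1/2}$. This gives $m+1$ models after $\tilde O(T)$ further evaluations. It adds only $T^{-1/2}$ to the suboptimality and infeasibility bounds of their Theorems 1 and 2, which their convergence lemmas make at least of that order. Up to logarithms, shrinking then costs no more evaluations than training.

**Limitations:** We have not optimized the logarithmic factors, and Theorem 1 should be read as a complexity result rather than a practical recipe. Apart from evaluations, the algorithm performs matrix computations and solves convex quadratic programs of polynomial size, for which we assume exact arithmetic. Unlike the exact linear program, it does not try to improve on $p$.

## A Proof of the Rounding Guarantee

**Proof of Lemma 1.** The bound $|x_j|\le w_j$ holds by construction. Consider one repetition, and put $\alpha=4/\sqrt{\operatorname{tr}Q}$.

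*Accuracy.* Projection onto a symmetric closed convex set is odd and $1$-Lipschitz. Hence $(Ax)_i=(BQ^{1/2}v)_i$ is an odd function of $z$, with Lipschitz constant at most $\alpha\sqrt{(BQB^\top)_{ii}}\le\sqrt{128/N}$. By Gaussian concentration,

$$\Pr\{|(Ax)_i|>\epsilon_0\}\le2e^{-N\epsilon_0^2/256}\le2e^{-\ell}.$$

*Progress.* Let $h$ be the number of indices with $|x_j|=w_j$. Projection onto a polyhedron is piecewise affine. Almost everywhere, the Jacobian of $z\mapsto v$ is $\alpha\Pi_z$, where $\Pi_z$ projects orthogonally onto the common null space of the $h$ active rows of $Q^{1/2}$. Since $I-\Pi_z$ has rank at most $h$ and $Q\preceq I$,

$$\operatorname{tr}(Q\Pi_z)\ge\operatorname{tr}Q-h .$$

Also $\|Q^{1/2}v\|^2\le\sum_jw_j=1$. Gaussian integration by parts therefore gives

$$\alpha\,\mathbb E\operatorname{tr}(Q\Pi_z)=\mathbb E\langle z,Qv\rangle\le\mathbb E\|Q^{1/2}z\|\le\sqrt{\operatorname{tr}Q}.$$

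So the nonnegative variable $\operatorname{tr}(Q\Pi_z)$ has mean at most $\operatorname{tr}Q/4$. By Markov's inequality, $h\ge\operatorname{tr}Q/2\ge(k-d)/2$ with probability at least $\frac12$. In that case one of $\pm x$ has at least $(k-d)/4$ coordinates equal to $-w_j$.

Over all $\ell$ repetitions, the failure probability is at most $2^{-\ell}+2d\ell e^{-\ell}\le e^{-\ell/2}$. ∎

## B Proofs of the Soft Kernel Guarantees

Besides the scalar Bernstein inequality, we use two published results.

**Moment inequality** (Pinelis, 1994). Let $X_t$ be independent mean-zero vectors in a Hilbert space, with $\|X_t\|\le b$ and $\sum_t\mathbb E\|X_t\|^2\le\sigma^2$. Then $(\mathbb E\|\sum_tX_t\|^r)^{1/r}\le Cr(\sigma+b)$ for all $r\ge2$, where $C$ is an absolute constant.

**Matrix Chernoff bound** (Tropp, 2012). Let $X_t$ be independent positive semidefinite $d\times d$ matrices, with $\|X_t\|\le b$ and $\sum_t\mathbb EX_t=I$. Then $\sum_tX_t\succeq I/2$ with probability at least $1-de^{-1/(8b)}$.

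### B.1 Complex Weights

**Proof of Lemma 2.** The truncated exponential has positive, nonincreasing coefficients, so by the Eneström–Kakeya theorem it has no zero in the open unit disc. Its zeros are the numbers $-1/\omega_b$, so $|\omega_b|\le1$.

Its logarithm near $0$ is $t+O(t^{D+1})$. Comparing with $\sum_b\log(1+\omega_bt)$ gives $\sum_b\omega_b=1$, and $\sum_b\omega_b^r=0$ for $2\le r\le D$.

For $s\in\mathbb C^d$ near $0$, write $\log\mathbb Ee^{s^\top\xi_1}=\sum_{r\ge2}\kappa_r(s)$, with $\kappa_r$ homogeneous of degree $r$. Then

$$\log\mathbb E\exp\Big(s^\top\sum_b\omega_b\xi_b\Big)=\sum_{r\ge2}\kappa_r(s)\sum_b\omega_b^r=O(\|s\|^{D+1}).$$

The moment generating function is thus $1+O(\|s\|^{D+1})$, so every monomial of degree $1,\dots,D$ has mean zero. ∎

### B.2 Stability of the Ridge Quantities

**Proof of Lemma 3.** We first record some identities. With $U=M^{1/2}B$, we have $UU^\top+M^{1/2}SM^{1/2}=I$ and $P=I-U^\top U$. It follows that $B^\top MSMB=P-P^2$, and that

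$$\|U\|\le1,\qquad\|S^{1/2}M^{1/2}\|\le1,\qquad\|S^{1/2}MB_j\|^2\le P_{jj}. \tag{2}$$

Let $G=S^{-1/2}BB^\top S^{-1/2}$. Multiplying $BPB^\top$ and $BB^\top MSMBB^\top$ on both sides by $S^{-1/2}$ gives $G(I+G)^{-1}$ and $G^2(I+G)^{-2}$, respectively. Hence

$$BPB^\top\preceq S,\qquad BB^\top MSMBB^\top\preceq S. \tag{3}$$

Define $H=B^\top ME$. Its entry $H_{jl}=(MB_j)^\top E_l$ is a linear function of the single column $E_l$.

**Step 1: the size of the noise.** For a fixed nonzero real matrix $V$ with $d$ rows, put

$$\zeta(V)=\Big(\sum_lP_{ll}\|V^\top E_l\|^2\Big)^{1/2}\Big/\ \|S^{1/2}V\|_F .$$

This is the norm of a sum of independent mean-zero terms, one per evaluation. The hypothesis on $n_l$ gives $P_{ll}/n_l\le\rho/K$ and $w_l/n_l\le1/(KN)$. Also $|\omega_b|\le1$, $\|y-a_l\|^2\le4d$ and $S\succeq\rho I$. Using (1), the moment inequality applies with

$$\sigma^2\le\frac{D\rho}{K}\cdot\frac{\operatorname{tr}(V^\top\bar\Omega V)}{\|S^{1/2}V\|_F^2}\le\frac{2D}{K},\qquad b^2\le\frac{\rho}{K}\cdot\frac1{KN}\cdot\frac{4d}{\rho}\le\frac4{K^2}.$$

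It also applies to $\|M^{1/2}E_l\|$. Here $M\preceq I/\rho$ and $n_l^2\ge K^2c_l^2\ge4K^2N^2w_l/k$, so

$$\sigma^2\le\frac{Dw_l\operatorname{tr}(\Omega_lM)}{n_l}\le\frac DK,\qquad b^2\le\frac{4dw_l}{\rho n_l^2}\le\frac{dk}{\rho K^2N^2}\le\frac1{K^2}.$$

Each of these variables therefore has $L^r$ norm at most $C'r\sqrt{D/K}$ for $r\ge2$, with $C'$ absolute.

**Step 2: products of noise matrices.** Fix real matrices $V$ and $\beta$, with $d$ and $k$ rows respectively, and fix $1\le q\le\ell$. We claim that each of

$$\|V^\top EH^{q-1}P^{1/2}\|_F\le16^{-q}\|S^{1/2}V\|_F,\qquad \|M^{1/2}EH^{q-1}\beta\|_F\le16^{-q}\|\beta\|_F \tag{4}$$

fails with probability at most $(2k+1)16^{-\ell}$.

By homogeneity, assume $\|S^{1/2}V\|_F=\|\beta\|_F=1$. Let $\gamma$ be the largest of the $2k+1$ variables $\zeta(V)$, $\zeta(MB_j)$ and $\|M^{1/2}E_j\|$. By (2),

$$\sum_l|H_{jl}|^2P_{ll}\le\gamma^2P_{jj},\qquad \sum_j|H_{jl}|^2=\|U^\top M^{1/2}E_l\|^2\le\gamma^2. \tag{5}$$

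Let $Z$ be either matrix in (4), and expand it over words $J=(j_1,\dots,j_q)\in[k]^q$ as $Z=\sum_JZ_J$. For the first matrix,

$$Z_J=(V^\top E_{j_1})\,H_{j_1j_2}\cdots H_{j_{q-1}j_q}\,(e_{j_q}^\top P^{1/2}).$$

For the second, replace $V^\top$ by $M^{1/2}$ and $P^{1/2}$ by $\beta$. In both cases,

$$\sum_J\|Z_J\|_F^2\le\gamma^{2q}.$$

To see this for the first matrix, sum over $j_q,\dots,j_1$ in that order, using the first part of (5). For the second, sum over $j_1,\dots,j_q$ in that order, using the second part.

Now $\|Z\|_F^{2\ell}=\|Z^{\otimes\ell}\|_F^2$, and $Z^{\otimes\ell}$ is a sum over words of length $q\ell\le D$. Each letter $j$ contributes one factor that is linear in $E_j$, with no complex conjugation.

Suppose a letter $j$ occurs in one such word and not in another. Condition on all columns except $E_j$, recalling that the columns are independent. The second term is now constant. The entries of the first are homogeneous polynomials in $E_j$ of degree between $1$ and $D$, so they have mean zero by Lemma 2. Hence *words with different sets of letters are orthogonal in $L^2$*. This is the only place where the complex weights are needed.

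At most $D^{q\ell}$ words share a given set of letters. Applying Cauchy–Schwarz within each such class, and then Step 1 with $r=2q\ell\le2D$, gives

$$\mathbb E\|Z\|_F^{2\ell}\le D^{q\ell}\,\mathbb E\Big(\sum_J\|Z_J\|_F^2\Big)^{\ell}\le D^{q\ell}\,\mathbb E\gamma^{2q\ell}\le(2k+1)\Big(\frac{2C'D^2}{\sqrt K}\Big)^{2q\ell}.$$

For large $C_1$, this is at most $(2k+1)64^{-2q\ell}$. Markov's inequality proves the claim.

**Step 3: summing the series.** Apply (4) for every $q\le\ell$ and each of the at most $5k$ matrices

$$V\in\{MBB^\top e_i,\ MB_j,\ M\Omega_j^{1/2}\},\qquad \beta\in\{I,\ Pe_j,\ B^\top M\Omega_j^{1/2}\},$$

where $i\in[d]$ and $j\in[k]$. The total failure probability is at most $5k\ell(2k+1)16^{-\ell}\le e^{-\ell}$. Assume from now on that all of these inequalities hold.

The case $\beta=I$ gives $\|H^q\|\le\sqrt k\,16^{-q}$. Since $(I+H)\sum_{q=0}^{\ell-1}(-H)^q=I-(-H)^\ell$, the inverse $R=(I+H)^{-1}$ exists, and $\|R\|\le4\sqrt k$. Write

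$$R=\sum_{q=1}^{\ell}(-H)^{q-1}+(-H)^\ell R.$$

We always have $\|S^{-1/2}E\|\le2D\sqrt{d/\rho}\le2DN/\sqrt k$. Therefore $\|S^{-1/2}EH^\ell R\|\le8DN\sqrt k\,16^{-\ell}\le\frac18$. Since $\sum_{q\ge1}16^{-q}+\frac18\le\frac14$, the listed matrices satisfy

$$\|V^\top ERP^{1/2}\|_F\le\tfrac14\|S^{1/2}V\|_F,\qquad \|M^{1/2}ER\beta\|_F\le\tfrac14\|\beta\|_F. \tag{6}$$

**Step 4: the three conclusions.** Let $F=[B\ \ S^{1/2}]$ and $\hat F=[\hat B\ \ S^{1/2}]$. Both have $k$-dimensional kernels in $\mathbb C^{k+d}$. The orthogonal projector onto $\ker F$ is $\Pi=I-F^\top MF$, whose upper-left block is $P$. Likewise, $\hat P$ is the upper-left block of the projector onto $\ker\hat F$. Write $z_{(1)}$ for the first $k$ coordinates of $z$. For any row vector $f$, we then have

$$f\hat Pf^*=\max_{0\ne\hat z\in\ker\hat F}\frac{|f\hat z_{(1)}|^2}{\|\hat z\|^2}, \tag{7}$$

and the same holds without hats.

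For $z\in\ker F$, define $\hat z=z-F^\top MERz_{(1)}$. Then $\hat z_{(1)}=(I-HR)z_{(1)}=Rz_{(1)}$, and so $\hat F\hat z=F\hat z+E\hat z_{(1)}=0$. The correction is orthogonal to $\ker F$, so

$$\|\hat z\|^2=\|z\|^2+\|M^{1/2}ERz_{(1)}\|^2. \tag{8}$$

Thus $z\mapsto\hat z$ is a bijection between the kernels that does not decrease norms.

*(a)* Let $f=e_i^\top B$. Then $fR=f-V^\top ER$ with $V=MBB^\top e_i$. By (7) and (8), followed by (3) and (6),

$$\sqrt{f\hat Pf^*}\le\|fRP^{1/2}\|\le\|fP^{1/2}\|+\|V^\top ERP^{1/2}\|\le\tfrac54\sqrt{S_{ii}} .$$

Since $S_{ii}\le2\rho$, this proves (a).

*(b)* Take $z=\Pi e_j$, so that $z_{(1)}=Pe_j$ and $\|z\|^2=P_{jj}$. By (2) and (6),

$$|\hat z_j-P_{jj}|\le\|(MB_j)^\top ERP^{1/2}\|\,\|P^{1/2}e_j\|\le\tfrac14P_{jj}.$$

By (8), (6) and $\|Pe_j\|^2\le P_{jj}$, we have $\|\hat z\|^2\le\frac{17}{16}P_{jj}$. So (7) gives $\hat P_{jj}\ge\frac9{17}P_{jj}$.

*(c)* Put $Y=\Omega_j^{1/2}$, $\tau=\|M^{1/2}Y\|_F^2=\operatorname{tr}(\Omega_jM)$, and

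$$W=Y^\top M-Y^\top MERB^\top M.$$

Let $\Pi_1$ consist of the first $k$ rows of $\Pi$. Since $B^\top M\hat F=[\,I+H\ \ \ 0\,]-\Pi_1$,

$$W\hat F=Y^\top MF+Y^\top MER\,\Pi_1 .$$

The two terms are orthogonal because $F\Pi=0$, and $\Pi_1\Pi_1^\top=P$. Applying (2) and (6) with $V=MY$ gives $\|W\hat F\|_F^2\le\frac{17}{16}\tau$.

Next, $\beta=B^\top MY$ has $\|\beta\|_F^2\le\tau$. So (6) gives

$$|\operatorname{tr}(WY)-\tau|\le\|M^{1/2}Y\|_F\,\|M^{1/2}ER\beta\|_F\le\tfrac14\tau.$$

Finally, $\hat M^{-1}=\hat F\hat F^*$, so by Cauchy–Schwarz,

$$\tfrac9{16}\tau^2\le|\operatorname{tr}(WY)|^2\le\|W\hat F\|_F^2\,\operatorname{tr}(\Omega_j\hat M).$$

Hence $\operatorname{tr}(\Omega_j\hat M)\ge\frac9{17}\tau$. ∎

### B.3 Allocating Evaluations

**Proof of Lemma 4.** The first two conditions in (1) hold by construction. For the third, apply the matrix Chernoff bound to the $16d\ell$ matrices

$$\frac{(I+\bar\Omega)^{-1/2}(I+yy^\top)(I+\bar\Omega)^{-1/2}}{16d\ell}.$$

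Their norms are at most $1/(8\ell)$, so $S_0\succeq(I+\bar\Omega)/2$ except with probability $de^{-\ell}$.

We show by induction that every visit to step 3 has

$$\rho N\ge k-d,\qquad n_j\ge K\nu_j(\rho),\qquad \sum_jn_j\le61KN. \tag{9}$$

The first of these implies $\rho\ge dk/N^2$. So Lemma 3 applies to each visit, conditionally on the past.

Initially $\rho=k/N$. Then $P_{jj}/\rho\le N/k$ and $w_j\operatorname{tr}(\Omega_jM)\le w_jd/\rho\le Nw_j$. Thus $\nu_j\le2c_j$, and (9) follows from $\sum_jc_j=2N$.

At any visit,

$$\operatorname{tr}\hat P=k-d+\operatorname{tr}(S\hat M)\ge k-d. \tag{10}$$

*If the algorithm returns,* then $Q=\operatorname{Re}\hat P$ has the same trace as $\hat P$, and the same quadratic form on real vectors. In particular $0\preceq Q\preceq I$. Lemma 3(a) gives $(BQB^\top)_{ii}\le4\rho\le8\operatorname{tr}Q/N$, so $Q$ is a soft kernel.

*If it does not return,* then $\rho N/2>\operatorname{tr}\hat P\ge k-d$. This is the first part of (9) for the next visit.

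Let $\tau_j=w_j\operatorname{tr}(\Omega_j\hat M)$. The terms averaged in step 5 have mean $\tau_j$ and lie in $[0,w_jd/\rho]\subseteq[0,c_j^2/4]$. By Bernstein's inequality,

$$|\hat\tau_j-\tau_j|\le\tau_j/2+c_j$$

except with probability $2e^{-4K/5}$. Together with Lemma 3(b) and (c), this gives

$$\nu_j(\rho)\le2\hat P_{jj}/\rho+4\hat\tau_j+5c_j .$$

In the semidefinite order, halving $\rho$ does not increase $P=(I+B^\top S^{-1}B)^{-1}$, and at most doubles $M$. Hence $\nu_j(\rho/2)\le2\nu_j(\rho)$, which gives the second part of (9).

For the third part, note that $\sum_j\hat P_{jj}/\rho<N/2$. By (1) and (10),

$$\sum_j\tau_j=\operatorname{tr}(\bar\Omega\hat M)\le\frac{2\operatorname{tr}(S\hat M)}{\rho}\le\frac{2\operatorname{tr}\hat P}{\rho}<N .$$

So $\sum_j\hat\tau_j\le\frac72N$, and the new batch sizes sum to at most $60KN+k\le61KN$.

Since $\rho N$ starts at $k$ and stays at least $1$, there are at most $1+\log_2k\le\ell$ visits. Each costs $O(DKN)$ evaluations. The total failure probability is at most $de^{-\ell}+\ell(e^{-\ell}+2ke^{-4K/5})\le e^{-\ell/2}$. ∎

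## C Proofs of the Evaluation Bounds

### C.1 Upper Bound

**Proof of Theorem 1.** By Hoeffding's inequality, step 1 changes each $g_i$ by at most $\epsilon/2$, except with total probability $2de^{-\ell}$. The support never grows, so $k\le k_0\le N/4$ throughout.

Call an iteration of step 2 *good* if the conclusions of Lemmas 1 and 4 hold, and $u$ is within $\epsilon_0$ of its mean. That mean is the change in $g_0$ caused by adding $x$ to $w$. Since $u$ averages $N$ independent terms in $[-1,1]$, each iteration is good with conditional probability at least $1-3e^{-\ell/2}$. Assume that every iteration among the first $\ell^2$ is good.

*Number of iterations.* Divide the iterations into blocks, each ending with a forward step, except possibly the last. A forward step multiplies $k-d$ by at most $\frac34$. So there are at most $1+\log_{4/3}k_0\le\ell$ blocks.

A backward step requires $\eta<u\le1$ and more than doubles $\eta$. So a block has at most $1+\lceil\log_2(1/\epsilon_0)\rceil\le\ell$ iterations. The loop therefore ends within $\ell^2$ iterations, having made $O(\ell^3DKN)=O(\ell^{18}/\epsilon^2)$ evaluations.

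*Feasibility.* The weights stay nonnegative because $|x_j|\le w_j$. Each step changes every constraint, and the total mass, by at most $\epsilon_0$. Since $|g_i|\le1$, rescaling changes each $g_i$, including $g_0$, by at most a further $\epsilon_0$. Over the loop, each constraint changes by at most $2\ell^2\epsilon_0$.

*Optimality.* A forward iteration increases $g_0$ by at most $u+2\epsilon_0$, and a backward one by at most $-u+2\epsilon_0$. Within a block, $\eta$ equals $\epsilon_0$ plus the sum of the earlier backward values of $u$. The signed values of $u$ in a block therefore sum to at most $\epsilon_0$. Over the loop, $g_0$ increases by at most $3\ell^2\epsilon_0=0.3\epsilon$.

*The final merge.* If the loop ends with $k>d$, then $s=k-d$ satisfies $s<dk/N\le k/4$. The $2s$ lightest models thus have weight at most $2/k$ each. Each merge changes $g_i$ by an independent mean-zero variable with range at most $8/k$. Since $s/k^2<1/N$, Hoeffding's inequality bounds the total change by $\epsilon_0$, except with probability $2e^{-N\epsilon_0^2/32}\le2e^{-\ell}$ for each $i$. Exactly $d=m+1$ models remain.

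The errors sum to at most $0.5\epsilon+0.3\epsilon+\epsilon_0<\epsilon$. The failure probabilities sum to at most $4de^{-\ell}+3\ell^2e^{-\ell/2}$, which is at most $\delta$ for large $C_0$. ∎

### C.2 Lower Bound

**Proof of Theorem 2.** Let $r=\lfloor(m+1)/2\rfloor$, and consider hypotheses $J\in\{0,\dots,r\}$. Under hypothesis $J$, independently assign to each model a vector $f(\theta^{(t)})\in\{\pm1\}^r$ with independent coordinates and mean $5\epsilon e_J$, where $e_0=0$. Let $g_0,\dots,g_m$ be $f_1,-f_1,\dots,f_r,-f_r$, padded with the zero function if necessary. Evaluations return these values exactly.

By Hoeffding's inequality and the bound on $T$, we have $\|f(p)-5\epsilon e_J\|_\infty\le\epsilon$ with probability at least $0.99$. Because the functions come in opposite pairs, any $\epsilon$-shrinking $w$ has $\|f(w)-f(p)\|_\infty\le\epsilon$.

Run the algorithm and evaluate the models that it returns, giving up if there are more than $k$. With probability at least $0.74$, this reveals a vector $f(w)$ within $2\epsilon$ of $5\epsilon e_J$, which identifies $J$.

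Each model's vector can be generated when it is first evaluated, so this test uses at most $n+k$ i.i.d. vectors. For $J\ge1$, the KL divergence of one vector from its law under hypothesis $0$ is at most $25\epsilon^2$. Under hypothesis $0$, some $J\ge1$ is output with probability at most $0.26/r$. The data-processing inequality for that output gives

$$25\epsilon^2(n+k)\ge0.74\ln\frac r{0.26}-\ln2\ge0.74\ln r+0.3\ge\tfrac14\ln(m+1),$$

where the last step uses $m+1\le3r$. ∎
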